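# Closed-Loop Chance Constraint Satisfaction for Fixed-Gain Stochastic MPC with Variance Interpolation and Nearly Minimal Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic model predictive control (SMPC) schemes that shrink or reset the predicted variance whenever they use the measurement. For linear systems with a fixed stabilizing gain and half-space constraints, we determine how many predicted standard deviations $r$ the tube needs to keep the closed-loop risk below $\varepsilon$, however the optimizer interpolates. For Gaussian disturbances and time-averaged risk, $r^2\approx2\ln(n/\varepsilon)$ suffices for every system of order $n$, regardless of its time constants. No smaller leading term suffices for all such systems. If only two conditional moments are known, the answer is $r^2\approx n^2/\varepsilon$, up to a factor of order $\log(2n)$. For the risk at every single time, we find the leading term for each individual system. For first-order systems observed in continuous time, the worst-case fraction of time outside the tube is exactly $re^{(1-r^2)/2}$ for $r\ge1$.

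## I. Introduction

SMPC trades a small probability of constraint violation for performance [2]. The usual mechanism is to keep the nominal trajectory a multiple of the predicted standard deviation away from the constraint. A new measurement removes uncertainty, so one would like to shrink this margin when the measurement is used. Schlüter and Allgöwer [1] do so by interpolating both the initial state and its variance. This article determines what such variable-size tubes guarantee in closed loop.

*Related work:* Resetting the variance, with the last prediction as a backup, goes back to Farina et al. [3] and is also used in covariance steering [4]. These schemes satisfy the chance constraints in prediction. Hewing and Zeilinger [5] and Köhler and Zeilinger [6] give examples in which variance resets violate them in closed loop. The cause is selection: the decision to reset depends on the error.

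Schemes with closed-loop guarantees avoid this mechanism. They reset or interpolate the state without shrinking the tube [5]–[7], keep the measurement out of the constraints [8], or update the probability levels online [9].

For variance interpolation, [1, Thm. 2] states that the Gaussian quantile suffices. Its proof treats the closed-loop error as Gaussian and uses the variance predicted at the conditioning time, whereas the tightening uses the smaller current variance. Our lower bounds show that this statement cannot follow from feasibility alone. We know of no valid closed-loop risk bound for this tightening.

Our proofs draw on several classical ideas. Iterated logarithms are the familiar price of self-normalization [10], and risk inflation by adaptive weighting is known from clinical trials [11]. Brownian motion at square-root boundaries was studied in [12], [13]. Lemma 2 is a Gramian version of Turán and Nikolskii inequalities for exponential sums [14], [15].

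*Contribution:* We keep the scheme of [1], with its fixed gain, and change only the radius $r$. For $\varepsilon\le0.1$, the smallest $r^2$ that is valid for every interpolation rule is as follows.

| Disturbance | Risk at every time, given system | Time-averaged risk, all systems of order $n$ |
|---|---|---|
| Gaussian | $2\ln\frac L\varepsilon+O(\ln\ln\frac L\varepsilon)$ | $2\ln\frac n\varepsilon+O(\ln\ln\frac n\varepsilon)$ |
| Two conditional moments | between $\frac{(1-\varepsilon)L}\varepsilon$ and $\frac L\varepsilon$ | between $\frac{(1-\varepsilon)n^2}{2\varepsilon}$ and $\frac{216n^2\log_2(32n)}\varepsilon$ |

The index $L$, defined in (2), grows at most logarithmically with the ratio of the steady-state variance to the first nonzero predicted variance.

The right column is the main result. Already in first-order systems $L$ is unbounded, so no radius works for all systems at every time. On average, however, the order alone limits the effect of selection. We also compute an exact first-order law and show that the constraints can be reconditioned at nonzero error, a question left open in [1].

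*Notation:* $z_k(t)$ is a prediction $k$ steps ahead of time $t$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $\iota_j$ is the $j$-th unit vector. We set $y_+=\max(y,0)$ and $0/0=0$. Constants in the table are absolute.

## II. Problem Setup

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,$$
with measured state and the constraint
$$c_x^\top x(t)+c_u^\top u(t)\le d.\tag{1}$$
We require (1) to fail with probability at most $\varepsilon$, either at every time or on average over time, as in [16]. Several constraints are handled separately, each with its own radius.

Let $\mathcal F_t$ be the information at time $t$. It contains all past disturbances and may contain auxiliary randomness. For a given $W\succeq0$, we use one of two models.

**Assumption 1 (Gaussian).** $w(t)\sim\mathcal N(0,W)$ is independent of $\mathcal F_t$.

**Assumption 2 (moments).** $\mathbb E[w(t)\mid\mathcal F_t]=0$ and $\mathbb E[w(t)w(t)^\top\mid\mathcal F_t]\preceq W$.

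We split $x=z+e$ and $u=v+Ke$, where $K$ is fixed and $M=A+BK$ is Schur. With $c=c_x+K^\top c_u$, define
$$\Sigma_k=\sum_{i=0}^{k-1}M^iW(M^i)^\top,\quad S_k=c^\top\Sigma_kc,\quad a_k=S_k-S_{k-1},\quad L=\sum_{k\ge1}\frac{a_k}{S_k}.\tag{2}$$
We assume $S_\infty>0$, so $S_n>0$ by Cayley–Hamilton. We will often use $a_k/S_k\le\ln(S_k/S_{k-1})$. In particular, if $k_1$ is the first index with $S_{k_1}>0$, then $1\le L\le1+\ln(S_\infty/S_{k_1})$.

## III. Stochastic Model Predictive Control

Following [1], the optimizer chooses $\xi(t)\in[0,1]$ and initializes with
$$z_0(t)=(1-\xi(t))x(t)+\xi(t)z_1(t-1),\qquad V_0(t)=\xi(t)^2V_1(t-1),\tag{3}$$
where $\xi(0)=0$. We call $\xi=0$ a *reset*.

### A. Constraint Tightening

The predictions obey $z_{k+1}=Az_k+Bv_k$ and $V_{k+1}=MV_kM^\top+W$. For a radius $r>0$, we impose
$$c_x^\top z_k+c_u^\top v_k+r\sqrt{c^\top V_kc}\le d,\qquad 0\le k<N.\tag{4}$$
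The square root has the form $\sqrt{\alpha\xi^2+S_k}$ with $\alpha\ge0$, so (4) is a second-order cone constraint.

### B. Terminal Constraints

We require $z_N\in\mathcal Z_F$, where $M\mathcal Z_F\subseteq\mathcal Z_F$ and $c^\top z+r\sqrt{S_\infty}\le d$ on $\mathcal Z_F$.

### C. SMPC Scheme

At each time, the scheme minimizes a cost subject to these constraints and applies $u(t)=v_0(t)+K(x(t)-z_0(t))$. The cost is arbitrary, and any $\mathcal F_t$-measurable feasible point may be used. The error $e(t)=x(t)-z_0(t)$ and the matrix $V(t)=V_0(t)$ start at zero and satisfy
$$e(t+1)=\xi(t+1)\big(Me(t)+w(t)\big),\qquad V(t+1)=\xi(t+1)^2\big(MV(t)M^\top+W\big).\tag{5}$$
Since $M\Sigma_jM^\top+W=\Sigma_{j+1}$ and $\Sigma_0=0$, induction shows that $V(t)$ is a convex combination of $\Sigma_0,\dots,\Sigma_t$. Note that $V(t)$ is random and is in general not the variance of $e(t)$.

## IV. Theoretical Guarantees

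All guarantees are expressed through the normalized error
$$Z(t)=c^\top e(t)\big/\sqrt{c^\top V(t)c}.$$
By (5), the numerator vanishes almost surely whenever the denominator does.

**Proposition 1.** If the scheme is feasible at $t=0$, it is recursively feasible, and a violation of (1) implies $Z(t)>r$.

*Proof.* As in [1], the shifted solution with $\xi=1$ and terminal input $Kz_N$ is feasible, because $V_k\preceq\Sigma_\infty$. The second claim is (4) for $k=0$. ∎

A *rule* is any adapted process $\xi(t)\in[0,1]$. We study the worst-case risks
$$\rho(r)=\sup_{\xi,\,t}\mathbb P(Z(t)>r),\qquad \bar\rho_n(r)=\sup_{M,W,c,\,\xi}\ \limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb P(Z(t)>r).$$
The first refers to a given system, the second to all Schur systems of order $n$. Under Assumption 2, both suprema also range over the disturbance laws.

**Remark 1.** These risks are attained as risks of violating (1). Take $A=M$, $B=[0\ \ I]$ and $K=[c\ \ 0]^\top$. Constrain only the first input, with $d\ge r\sqrt{S_\infty}$ and $\mathcal Z_F=\{0\}$. The other inputs can steer $z$ to zero, so every rule is feasible with (4) active at $k=0$. Then (1) fails exactly when $Z(t)>r$. Our lower bounds thus limit every guarantee that rests on feasibility. A particular cost on a particular plant may do better.

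### A. Chance Constraint Satisfaction at Every Time

Seen from time $s$, the error at time $s+k$ is described by
$$m_k=c^\top M^ke(s),\qquad q_k=c^\top M^kV(s)(M^k)^\top c,\qquad T_k=q_k+S_k.$$
With $\omega_k=c^\top M^{k-1}w(s)$, (5) gives
$$m_{k-1}(s+1)=\xi(s+1)(m_k+\omega_k),\qquad q_{k-1}(s+1)=\xi(s+1)^2(q_k+a_k).$$
In particular, $q_k=0$ implies $m_k=0$ almost surely. The key observation is that interpolation with $\xi>0$ leaves $m/\sqrt q$ unchanged and can only lower the share $q/T$ of the variance that lies in the past.

Call $\Psi(z,\eta)\ge0$ a *potential* if it is nondecreasing in $\eta$ and vanishes when $z=0$ or $\eta=0$. Put
$$\Psi_k(s)=\Psi\Big(\frac{m_k}{\sqrt{q_k}},\frac{q_k}{T_k}\Big),\qquad \Psi_k^+(s)=\Psi\Big(\frac{m_k+\omega_k}{\sqrt{q_k+a_k}},\frac{q_k+a_k}{T_k}\Big).$$
Since $T_k=q_k+a_k+S_{k-1}$, every rule satisfies $\Psi_{k-1}(s+1)\le\Psi_k^+(s)$. Suppose that $\mathbb E[\Psi_k^+(s)\mid\mathcal F_s]\le\Psi_k(s)+g_k(s)$ with $g_k\ge0$. Telescoping along $s+k=t$, and then summing over $t$, yields
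$$\mathbb E\,\Psi(Z(t),1)\le\sum_{k=1}^t\mathbb E\,g_k(t-k),\tag{6}$$
$$\sum_{t=1}^H\mathbb E\,\Psi(Z(t),1)\le\sum_{s=0}^{H-1}\mathbb E\sum_{k\ge1}g_k(s).\tag{7}$$

For $p\in\{1,2\}$, define $b_{p,k}=\big((q_k+a_k)^p-q_k^p\big)/T_k^p$ and the nondecreasing function
$$f_p(z)=\frac1{p^2}\Big[(z-p)_+^{2p}+\int_p^\infty(z-y)_+^{2p}\,e^{(y^2-p^2)/2}\,dy\Big].$$
Restricting the integral to $[r-2/r,\,r-1/r]$ gives
$$f_p(r)\ge\tfrac14e^{-4}\,r^{-2p-1}e^{r^2/2}\qquad(r\ge3).\tag{8}$$

**Lemma 1.** Under Assumption 1, the potential $\eta^pf_p(z)$ admits $g_k=b_{p,k}$. Under Assumption 2, the potential $\eta z^2$ admits $g_k=b_{1,k}$.

*Proof.* The second claim is $\mathbb E[(m_k+\omega_k)^2\mid\mathcal F_s]\le m_k^2+a_k$.

For the first, let $\mathcal Df=f''-zf'+2pf$ and $u=z-p>0$. Applied to the integral in $f_p$, the operator $\mathcal D$ gives
$$-2p\int_p^z\partial_y\big[(z-y)^{2p-1}e^{(y^2-p^2)/2}\big]dy=2pu^{2p-1}.$$
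Adding $\mathcal Du^{2p}$, we get $\mathcal Df_1=2$ and $\mathcal Df_2=3u^2-u^3\le4$. As $f_p=0$ for $z\le p$, we have $\mathcal Df_p\le2p$ almost everywhere.

Let $q_k>0$, and let $Y_\tau$, $\tau\ge q_k$, be a Brownian motion started at $m_k$. Itô's formula applies because $f_p'$ is locally Lipschitz. The nonnegative process $\tau^pf_p(Y_\tau/\sqrt\tau)$ has drift $\frac12\tau^{p-1}\mathcal Df_p\le p\tau^{p-1}$. By localization and Fatou's lemma, its mean grows by at most $(q_k+a_k)^p-q_k^p$ until $\tau=q_k+a_k$. At that time $Y$ has the conditional law of $m_k+\omega_k$. The case $q_k=m_k=0$ follows by letting $q_k\downarrow0$ and using Fatou's lemma again. Divide by $T_k^p$. ∎

**Theorem 1.** For every system, Assumption 1 and $r>1$ imply
$$\frac17\min\Big\{1,\frac{L\,\bar\Phi(r)}{1+\ln(1+r^2)}\Big\}\le\rho(r)\le\frac L{f_1(r)}.$$
Assumption 2 and $r>0$ imply
$$\frac L{L+r^2}\le\rho(r)\le\frac L{r^2}.$$

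*Proof.* We have $b_{1,k}\le a_k/S_k$. Lemma 1 and (6) therefore give
$$\mathbb Ef_1(Z(t))\le L\quad\text{and}\quad\mathbb EZ(t)^2\le L\tag{9}$$
under the respective assumptions. Markov's inequality proves the upper bounds.

*Gaussian lower bound.* Let $k_0=0$, let $k_1$ be as in Section II, and let $k_{i+1}$ be the first $k$ with $S_k\ge(1+r^2)S_{k_i}$. This sequence ends at some $k_I$; put $k_{I+1}=\infty$. The indices $k_i\le k<k_{i+1}$ contribute at most $1+\ln(1+r^2)$ to $L$, so $I\ge L/(1+\ln(1+r^2))$.

Fix $t=k_I$. Let $X_i$ be the sum of $c^\top M^{k-1}w(t-k)$ over $k_{i-1}<k\le k_i$, normalized to unit variance. The variables $X_I,\dots,X_1$ are independent standard normals and are observed in this order. For $i\ge2$, reset at time $t-k_{i-1}$ if $X_I,\dots,X_i\le r$. Use $\xi=1$ otherwise.

If $X_i$ is the first to exceed $r$, then
$$Z(t)=\sqrt\eta\,X_i+\sqrt{1-\eta}\,X',\qquad\eta=1-\frac{S_{k_{i-1}}}{S_{k_i}}\ge\frac{r^2}{1+r^2},$$
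with an independent standard normal $X'$. Hence $Z(t)>r$ if $X'\ge r\sqrt{1-\eta}/(1+\sqrt\eta)$. This threshold is below $0.6$, and $\bar\Phi(0.6)>1/4$. Thus
$$\rho(r)\ge\tfrac14\big(1-e^{-I\bar\Phi(r)}\big)\ge\tfrac17\min\{1,I\bar\Phi(r)\}.$$

*Moment lower bound.* Fix $t$ and $r'>r$. At time $t-k$, take $w=0$ if $a_k=0$, and otherwise
$$w=\zeta\,W(M^{k-1})^\top c/\sqrt{a_k}.$$
Here $\zeta$ equals $y=r'\sqrt{S_k/a_k}$ with probability $1/(1+y^2)$, which we call a success, and equals $-1/y$ otherwise. Since $\zeta$ has mean zero and variance one, Assumption 2 holds by Cauchy–Schwarz.

Reset until the first success, and afterwards use $w=0$ and $\xi=1$. A success gives $Z(t)=r'$. The probability of no success is
$$\prod_{k\le t}\Big(1+\frac{a_k}{r'^2S_k}\Big)^{-1}\le\Big(1+\frac1{r'^2}\sum_{k\le t}\frac{a_k}{S_k}\Big)^{-1}.$$
Let $t\to\infty$ and $r'\downarrow r$. ∎

The left column of the table follows from Theorem 1, (8), and $\bar\Phi(r)\ge\varphi(r)/(2r)$ for $r\ge1$. The guarantee can also be restarted without a reset.

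**Corollary 1.** Let $t_0\ge0$, $k\ge1$ and $\theta=m_k(t_0)_+/\sqrt{T_k(t_0)}$. Conditioned on $\mathcal F_{t_0}$, the probability that (1) fails at time $t_0+k$ is at most

- $L/f_1(r-\theta)$ under Assumption 1, if $\theta<r-1$;
- $L/(r-\theta)^2$ under Assumption 2, if $\theta<r$.

*Proof.* Let $\tilde e,\tilde V$ solve (5) from zero at $t_0$ with the same $\xi$ and $w$. Their normalized error $\tilde Z$ satisfies (9) conditionally on $\mathcal F_{t_0}$. Put $\Pi=\prod_{s=t_0+1}^{t_0+k}\xi(s)$. At time $t_0+k$,
$$c^\top e=\Pi m_k+c^\top\tilde e,\qquad c^\top Vc=\Pi^2q_k+c^\top\tilde Vc,\qquad c^\top\tilde Vc\ge\Pi^2S_k.$$
Hence $Z\le\theta+\tilde Z_+$, and Markov's inequality applies. ∎

If $S_k>0$, then $\theta\le\xi(t_0)\,|c^\top M^k(x(t_0)-z_1(t_0-1))|/\sqrt{S_k}$. The loss of radius is therefore known online and is at most linear in $\xi(t_0)$.

### B. Chance Constraint Satisfaction on Average

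The worst rules above spend their entire past on a single target time. We now show that no rule can do this for many targets at once. The first step limits how fast the variance of a stable system can grow.

**Lemma 2.** We have $\Sigma_{2k}\preceq e^{9n}\Sigma_k$ for $k\ge n$, and $S_{k+1}\le e^{18n^2/k}S_k$ for $k\ge2n$.

*Proof.* Let $j=\lfloor k/n\rfloor$, so that $nj\le k\le2nj$. Let $F=M^j$ have eigenvalues $\mu_1,\dots,\mu_n$. Newton interpolation and Cayley–Hamilton give
$$F^l=\sum_{i=0}^{n-1}d_{l,i}\prod_{\nu=1}^i(F-\mu_\nu I).$$
The divided difference $d_{l,i}$ is a sum of $\binom li$ monomials in the eigenvalues, which lie in the unit disc. Expanding the products gives $F^l=\sum_{i<n}\alpha_{l,i}F^i$ with $\sum_i|\alpha_{l,i}|\le\sum_i\binom li2^i\le3^l$. By Cauchy–Schwarz,
$$F^l\Sigma_j(F^l)^\top\preceq9^l\sum_{i<n}F^i\Sigma_j(F^i)^\top=9^l\,\Sigma_{nj}.$$
Summing over $l<4n$ yields $\Sigma_{2k}\preceq\Sigma_{4nj}\preceq9^{4n}\Sigma_k$, and $9^4<e^9$.

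For the second claim, restrict to the $M$-invariant range of $\Sigma_n$, on which $\Sigma_k\succ0$ for $k\ge n$. Let
$$\Delta_k=\ln\frac{\det\Sigma_{k+1}}{\det\Sigma_k}=\ln\det\big(I+W^{1/2}(M^k)^\top\Sigma_k^{-1}M^kW^{1/2}\big).$$
From $M\Sigma_kM^\top\preceq\Sigma_{k+1}$ we obtain $M^\top\Sigma_{k+1}^{-1}M\preceq\Sigma_k^{-1}$, so $\Delta_k$ is nonincreasing. With $l=\lceil k/2\rceil$, the first claim gives
$$l\Delta_k\le\Delta_l+\dots+\Delta_{2l-1}\le9n^2.$$
All eigenvalues of $\Sigma_k^{-1}\Sigma_{k+1}$ are at least one. Hence $S_{k+1}/S_k\le e^{\Delta_k}\le e^{18n^2/k}$. ∎

**Lemma 3.** Let $\Gamma_n=36n\log_2(32n)$.

(a) For every rule and every time $s$, $\sum_{k\ge1}b_{2,k}(s)\le\Gamma_n$.

(b) For $\lambda>0$, at most $\Gamma_n/\lambda$ indices satisfy $a_k/S_k>\lambda$.

*Proof.* (a) Write $V(s)=\sum_j\pi_j\Sigma_j$ with convex weights, so that $T_k=\sum_j\pi_jS_{k+j}$. The terms with $k\le n$ contribute at most $n$. For $k=i+1>n$,
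$$b_{2,i+1}\le\frac{2a_{i+1}}{T_{i+1}^2}\sum_j\pi_j(S_{i+1+j}-S_i).$$
Put $\gamma=18n^2$ and split this sum into two parts.

*Terms with $\gamma(j+1)\le i$.* Lemma 2 and $e^y-1\le2y$ on $[0,1]$ give $S_{i+1+j}-S_i\le2\gamma(j+1)S_i/i$. Since $T_{i+1}\ge S_{i+1}$, these terms contribute at most
$$4\sum_j\pi_j\sum_{i\ge\gamma(j+1)}\frac{\gamma(j+1)}i\,\frac{a_{i+1}}{S_{i+1}}.$$
Consider a block $l\le i<2l$ with $l=2^\nu\gamma(j+1)$ and $\nu\ge0$. The first factor is at most $2^{-\nu}$, and the second factors sum to at most $\ln(S_{2l}/S_l)\le9n$. The total is therefore at most $72n$.

*Terms with $\gamma(j+1)>i$.* Denote their part of the sum over $j$ by $Y_i$. Here $i+1+j\le(\gamma+1)(n+j)$. Repeated doubling gives $S_{i+1+j}\le DS_{n+j}$, where $\ln D=9n\lceil\log_2(\gamma+1)\rceil$. Thus
$$Y_i\le\min\{DT_n,T_{i+1}\},\qquad T_{i+1}\ge\max\{T_n,S_{i+1}\}.$$
Since $a_{i+1}$ is the length of the interval $[S_i,S_{i+1}]$,
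$$\sum_{i\ge n}\frac{2a_{i+1}Y_i}{T_{i+1}^2}\le2\int_0^\infty\min\Big\{\frac1{T_n},\frac1y,\frac{DT_n}{y^2}\Big\}dy=4+2\ln D.$$
Altogether we obtain $73n+4+2\ln D\le172n+36n\log_2n\le\Gamma_n$.

(b) We may assume $\lambda<1$. Let $l=\lceil n/\lambda\rceil$. By the second claim of Lemma 2, every such index satisfies $k\le19n^2/\lambda\le19nl$. By the first claim, their number is at most
$$l+\frac1\lambda\ln\frac{S_{19nl}}{S_l}\le\frac{2n+9n\lceil\log_2(19n)\rceil}\lambda\le\frac{\Gamma_n}\lambda.\qquad∎$$

**Theorem 2.** Let Assumption 1 hold. For every Schur system of order $n$, every rule, every $H\ge1$ and every $r>2$,
$$\frac1H\sum_{t=1}^H\mathbb P(Z(t)>r)\le\frac{\Gamma_n}{f_2(r)}.$$
Conversely, for every $r>0$,
$$\bar\rho_n(r)\ge\frac{n\bar\Phi(r)}{1+n\bar\Phi(r)}.$$

*Proof.* Lemmas 1 and 3(a) with (7) give $\sum_{t\le H}\mathbb Ef_2(Z(t))\le H\Gamma_n$. Markov's inequality proves the upper bound.

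For the converse, let $M$ be the lower shift matrix, $W=\iota_1\iota_1^\top$ and $c=(\nu,\nu^2,\dots,\nu^n)^\top$. Choose $\xi(t)=1$ if this yields $Z(t)>r$, and reset otherwise. The resets form a renewal process, and a cycle of length $\tau$ contains $\tau-1$ steps with $Z>r$. By the renewal theorem, their frequency is $1-1/\mathbb E\tau$.

Without resets, each of $Z(1),\dots,Z(n)$ tends to $\iota_1^\top w(0)$ as $\nu\to\infty$. Hence $\liminf_{\nu\to\infty}\mathbb E\tau\ge1+n\bar\Phi(r)$. ∎

With (8), this gives $r^2=2\ln(n/\varepsilon)+O(\ln\ln(n/\varepsilon))$.

**Remark 2.** The rule in the converse is the familiar "reset whenever feasible". Take $B=I$, $K=0$, $N\ge2$, and one state constraint that is kept active at $k=1$. Then the reset is infeasible exactly when continuing yields $Z(t)>r$.

Without the Gaussian assumption, the factor $n$ becomes $n^2$.

**Theorem 3.** Let Assumption 2 hold. For every Schur system of order $n$, every rule, every $H\ge1$ and every $r>0$,
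$$\frac1H\sum_{t=1}^H\mathbb P(Z(t)>r)\le\frac{6n\Gamma_n}{r^2}.$$
Conversely, $\bar\rho_n(r)\ge n^2/(n^2+2r^2)$.

*Proof.* The upper bound is trivial unless $R:=r^2-5\ge25$. We use the potential
$$\Psi(z,\eta)=\min\{\eta(z^2-5)_+,R\}^2.$$
Fix $s$ and $k$ with $T_k>0$, drop the index $k$, and condition on $\mathcal F_s$. Put
$$\eta=\frac qT,\quad\delta=\frac aT,\quad y=\frac{(m^2-5q)_+}T,\quad\alpha=\frac{2m\omega}T,\quad\zeta=\min\Big\{\frac{\omega^2}T,R\Big\}.$$
If $y\ge R$, the potential cannot increase. Otherwise it equals $y^2$, and with $U=y-5\delta+\alpha$,
$$\Psi^+\le(U_++\zeta)^2\le U^2+2y\zeta+\alpha^2+2\zeta^2.$$
We have $\mathbb E\alpha=0$, $\mathbb E\alpha^2\le4(y+5\eta)\delta$ and $\mathbb E\zeta\le\delta$. The terms in $y\delta$ cancel, leaving
$$\mathbb E\Psi^+\le y^2+25\delta^2+40\eta\delta+2\mathbb E\zeta^2\le y^2+25b_{2,k}+2\mathbb E\zeta^2.$$

Let $\chi=w(s)^\top W^\dagger w(s)$, where $W^\dagger$ is the pseudoinverse. As $w(s)$ lies in the range of $W$, we have $\omega_k^2\le a_k\chi$ and $\mathbb E\chi\le n$. By Lemma 3(b),
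$$\sum_k\zeta_k^2\le\int_0^R2u\,\#\{k:\chi a_k/S_k>u\}\,du\le2\Gamma_nR\chi.$$
Since $Z>r$ implies $\Psi(Z,1)=R^2$, (7) and Lemma 3(a) bound the average risk by
$$\frac{25\Gamma_n+4n\Gamma_nR}{R^2}\le\frac{5n\Gamma_n}R\le\frac{6n\Gamma_n}{r^2}.$$

For the converse, we let $n$ disturbance channels act on $n$ separate time scales. Fix $r'>r$ and $\kappa\in(0,1)$. For a large integer $\nu$ and $0\le j<n$, set
$$\ell_j=\nu^{2j+1},\qquad\sigma_j=\nu^{-j(j+1)},\qquad p_j=\frac{2j+1}{r'^2\ell_j}.$$
Let $W=\operatorname{diag}(\sigma_j^2)$ and $c=\iota_1$. For the moment, let $M$ be the upper Jordan block with eigenvalue one, so that $c^\top M^{k-1}\iota_{j+1}=\binom{k-1}j$.

After each reset, let $w$ take each value $\pm\sigma_jp_j^{-1/2}\iota_{j+1}$ with probability $p_j/2$, and zero otherwise. After a positive jump in channel $j$, use $\xi=1$ and $w=0$ for $\ell_j$ steps and then reset. In all other cases reset immediately. Assumption 2 holds.

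Since $\sigma_i\ell_j^i=\nu^{-(i-j)^2}\sigma_j\ell_j^j$, channel $j$ dominates $S_k$ for $\kappa\ell_j\le k\le\ell_j$. Uniformly in this range, as $\nu\to\infty$, the normalized error $k$ steps after the jump is positive and satisfies
$$Z^2=\frac{\sigma_j^2\binom{k-1}j^2}{p_jS_k}=(1+o(1))\frac{2j+1}{kp_j}\ge(1+o(1))\,r'^2.$$
So $Z>r$ at all these steps for large $\nu$. These finitely many strict inequalities persist when $M$ is multiplied by a number slightly below one, which makes it Schur.

The mean cycle length is $1+\frac12\sum_jp_j\ell_j=1+n^2/(2r'^2)$. On average, a cycle contains at least $(1-\kappa)n^2/(2r'^2)$ steps with $Z>r$. Apply the renewal-reward theorem, and let $\kappa\downarrow0$ and $r'\downarrow r$. ∎

### C. The Exact Law for First-Order Systems

Consider a scalar error in continuous time,
$$de=-\alpha e\,ds+d\mathcal B,\qquad\dot V=-2\alpha V+1,$$
with $\alpha>0$, a Brownian motion $\mathcal B$, and $e(0)=V(0)=0$. At multiples of a sampling period $h$, a rule maps $(e,V)$ to $(\xi e,\xi^2V)$. The samples obey (5) and Assumption 1. Let $Z=e/\sqrt V$.

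**Theorem 4.** For $r\ge1$,
$$\sup_{\alpha,h,\xi}\ \limsup_{H\to\infty}\frac1H\int_0^H\mathbb P(Z(s)>r)\,ds=\beta(r):=re^{(1-r^2)/2}.$$
At the sampling instants, $\bar\rho_1(r)\ge\beta(r)$ under Assumption 1.

*Proof.* Write $\beta=r\varphi(r)/\varphi(1)\le1$ and
$$G(y)=\int_1^y(\beta-\mathbf 1_{x>r})(x^2-1)\varphi(x)\,dx.$$
Then $G(y)=\beta(\varphi(1)-y\varphi(y))$ on $[1,r]$ and $G(y)=(1-\beta)y\varphi(y)$ for $y\ge r$, so $G\ge0$. Set $f(z)=0$ for $z\le1$, and otherwise
$$f(z)=(z^2-1)\int_1^z\frac{2G(y)}{\varphi(y)(y^2-1)^2}\,dy.$$
The integrand is bounded and integrable on $(1,\infty)$. Hence $0\le f\le C(z^2-1)_+$ for some $C=C(r)$, and $f'$ is locally Lipschitz with linear growth. Differentiation gives, almost everywhere,
$$f+\tfrac12(f''-zf')=\beta\,\mathbf 1_{z>1}-\mathbf 1_{z>r}.\tag{10}$$

*Upper bound.* The process $Vf(Z)$ lies between $0$ and $Ce^2$ and does not increase under interpolation. Between samples, its drift is the left side of (10) minus $2\alpha Vf$. It is thus at most $\beta-\mathbf 1_{Z>r}$. Taking expectations gives $\int_0^H\mathbb P(Z>r)\,ds\le\beta H$.

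*Lower bound.* Let $Y$ be a Brownian motion from zero, $\sigma=\inf\{u\ge1:Y_u\le\sqrt u\}$ and $E=\{Y_1>1\}$. Then $\mathbb E\sigma=\infty$. Otherwise Wald's identity would give
$$0=\mathbb E[Y_\sigma^2-\sigma;E]=\mathbb E[Y_1^2-1;E]>0.$$
For $\sigma_\ell=\min\{\sigma,\ell\}$, Itô's formula, (10) and optional stopping yield
$$\beta\,\mathbb E[\sigma_\ell-1]-\mathbb E\int_1^{\sigma_\ell}\mathbf 1_{Y_u>r\sqrt u}\,du\le C\,\mathbb E[Y_{\sigma_\ell}^2-\sigma_\ell;E]=C\,\mathbb E[Y_1^2-1;E].$$
The right side does not depend on $\ell$, so
$$\liminf_{\ell\to\infty}\frac1{\mathbb E\sigma_\ell}\,\mathbb E\int_0^{\sigma_\ell}\mathbf 1_{Y_u>r\sqrt u}\,du\ge\beta.\tag{11}$$

At time $s$ after a reset, with $\xi=1$ in between, $Z=Y_u/\sqrt u$ for a Brownian motion $Y$ and $u=(e^{2\alpha s}-1)/(2\alpha)$. Reset at the first sample with $u>\sigma_\ell$. As $\alpha,h\to0$, the cycle length converges boundedly to $\sigma_\ell$, and the time with $Z>r$ converges boundedly to the integral in (11). So does $h$ times the number of samples with $Z>r$, because $\{u:Y_u=r\sqrt u\}$ has measure zero almost surely. The renewal-reward theorem proves both lower bounds. ∎

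The upper bound counts violations between samples as well. We do not claim it for the sampled risk $\bar\rho_1$.

## V. Numerical Example

The following numbers are evaluations of the formulas above. With the usual Gaussian quantile as radius, Theorem 4 gives:

| Design risk | Radius $r$ | Worst-case fraction $\beta(r)$ |
|---|---|---|
| 10% | 1.282 | 93% |
| 5% | 1.645 | 70% |
| 1% | 2.326 | 26% |

The radius $r=2.77$ restores a fraction below 10% for every time constant and sampling period.

Variable tubes can remain much tighter than fixed ones after the correction. Let $M=0.999$ and $W=c=1$, so that $S_\infty\approx500$ and $L<7.3$. Since $f_1(4)>100$, the radius $r=4$ keeps the Gaussian risk below 7.3% at every time, also conditioned on any reset.

The symmetric steady-state tube of [5] needs a margin of $36.8$ for a risk of 10%. After a reset, the variable tube needs a margin of $4$ at the first step and stays narrower for at least 84 steps. It is wider in the limit, so its terminal set is smaller.

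## VI. Conclusion

With a fixed gain, variance interpolation and variance resets satisfy half-space chance constraints in closed loop once the tube radius accounts for selection. At a single time, the price is governed by the index $L$. On average, it is bounded in terms of the order alone: the worst-case risk is inflated by about $n$ for Gaussian disturbances and about $n^2$ under moment information, up to factors logarithmic in $n$ and $1/\varepsilon$.

The constants in Theorems 2 and 3 are not optimized, and we do not know whether the logarithm in $\Gamma_n$ is needed. The extremal laws under Assumption 2 are not i.i.d. Gains optimized online, as in [3], [4], are not covered.

## References

[1] H. Schlüter and F. Allgöwer, "Stochastic model predictive control using initial state and variance interpolation," arXiv:2304.07122, 2023.

[2] A. Mesbah, "Stochastic model predictive control: An overview and perspectives for future research," *IEEE Control Syst. Mag.*, vol. 36, no. 6, 2016.

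[3] M. Farina, L. Giulioni, L. Magni, and R. Scattolini, "A probabilistic approach to model predictive control," *Proc. IEEE CDC*, 2013.

[4] K. Okamoto and P. Tsiotras, "Stochastic model predictive control for constrained linear systems using optimal covariance steering," arXiv:1905.13296, 2019.

[5] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," *Proc. IEEE CDC*, 2018.

[6] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," *IEEE Control Syst. Lett.*, vol. 6, 2022. Extended version: arXiv:2203.01073.

[7] H. Schlüter and F. Allgöwer, "Stochastic model predictive control using initial state optimization," *Proc. MTNS*, 2022.

[8] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 2020.

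[9] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

[10] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.

[11] M. A. Proschan and S. A. Hunsberger, "Designed extension of studies based on conditional power," *Biometrics*, vol. 51, 1995.

[12] L. Breiman, "First exit times from a square root boundary," *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 1967.

[13] L. A. Shepp, "A first passage problem for the Wiener process," *Ann. Math. Statist.*, vol. 38, 1967.

[14] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[15] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017.

[16] M. Korda, R. Gondhalekar, F. Oldewurtel, and C. N. Jones, "Stochastic MPC framework for controlling the average constraint violation," *IEEE Trans. Autom. Control*, vol. 59, no. 7, 2014.
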